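# Central limit theory and the optimal gain from smoothing for the partial area under the ROC curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smoothed estimation of the partial area under the receiver operating characteristic curve and the ordinal dominance curve from two independent samples. We first prove a feasible central limit theorem for signed delta-sequences of bounded total variation. It requires continuous distributions, a nondegenerate variance and a curve without jumps at the ends of the window. Centering at the true area is valid if and only if one scalar bias is negligible. This corrects and extends a theorem of Li and Potiron.

We then determine how much mean squared error any estimator can save over the empirical one, uniformly on a small smoothness ball. Here both sample sizes are of order $n$, the window has an endpoint inside $(0,1)$, and the densities have bounded variation and are positive at the end quantiles. For Hölder smoothness $1\le\beta<2$, the optimal saving is $O(n^{-2})$. For $\beta\ge2$, it has exact order $n^{-1-3/(2\beta+1)}$, with a slightly smoother center of the ball when $\beta=2$. For densities analytic in a strip, it has order $n^{-1}(\log n)^{-3}$, and we find the exact constant. Flat-top kernels attain these orders. For the total area, the saving is $O(n^{-2})$ in all these classes.

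**Keywords:** receiver operating characteristic curve; ordinal dominance curve; partial area; smoothing; deficiency; second-order minimax risk

## 1 Introduction

Suppose that the test scores of healthy and diseased patients have cumulative distribution functions (cdfs) $F$ and $G$. The receiver operating characteristic (ROC) curve and the ordinal dominance curve (ODC) are

$$ROC(v)=1-G(F^{-1}(1-v)),\qquad ODC(v)=F(G^{-1}(v)),\qquad 0<v<1. \tag{1}$$

In medical practice only some error rates are acceptable, so one often reports the area under these curves over a window $[a,b]$. We ask when the smoothed estimator of this area is asymptotically normal, and how much smoothing can gain.

The first-order theory of the empirical estimator is well developed. See [Wieand et al., 1989], [Hsieh and Turnbull, 1996], [Girling, 2000], [Yang et al., 2017] and [Wechsung and Konietschke, 2023]. Recently, [Beare and Kaji, 2026] show that the empirical ODC process converges in $L^1$ exactly when the curve is absolutely continuous.

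Smoothing is usually motivated by deficiency in the sense of [Hodges and Lehmann, 1970]. [Reiss, 1981] shows that smoothing a cdf saves an unbounded number of observations, and [Berg and Politis, 2009] quantify this for flat-top kernels. [Lloyd, 1998] studies the kernel ROC curve, and [Lloyd and Yong, 1999] prove unbounded deficiency at a point of the curve. Integration can remove the advantage, as [Chen, 2008] finds for expected shortfall. Second-order minimax theory goes back to [Levit, 1980], and is developed for the cdf in [Golubev and Levit, 1996a] and [Golubev and Levit, 1996b]. These two papers are the closest in method to ours. We know of no corresponding result for the partial area.

Our starting point is Theorem 2 of [Li and Potiron], a central limit theorem (CLT) for the partial area smoothed by a positive delta-sequence. It assumes continuous densities bounded away from zero, an interior window, comparable sample sizes and a uniformly negligible bias of both cdfs. Its variance formula is incorrect, as we show in Section 4.

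Theorem 1 corrects this CLT. It also removes the assumptions on densities and on the ratio of sample sizes, and allows signed delta-sequences and windows that reach $0$ or $1$. Theorem 2 expands the mean squared error (MSE) to second order. Theorem 3, our main result, gives the largest reduction of MSE that any estimator can guarantee over the empirical one. Under Condition 3 below, the orders are as follows.

| Smoothness of the densities | Partial area with an endpoint in $(0,1)$ | Total area |
|---|---|---|
| Hölder, $1\le\beta<2$ | $O(n^{-2})$ | $O(n^{-2})$ |
| Hölder, $\beta\ge2$ | exact order $n^{-1-3/(2\beta+1)}$ | $O(n^{-2})$ |
| Analytic in a strip | exact order $n^{-1}(\log n)^{-3}$, with constant | $O(n^{-2})$ |

In particular, the number of observations saved jumps from bounded to order $n^{2/5}$ at $\beta=2$.

The proofs rest on the kinks of the influence functions at the ends of the window. Smoothing these kinks lowers the variance by order $h^3/n$, where $h$ is the bandwidth. To limit the gain of other estimators, we apply the van Trees inequality along a path whose score is the smoothed influence function. Without smoothing, this is the universal least favorable submodel of [van der Laan and Gruber, 2016]. The kinks move along that path, so the densities keep a Lipschitz derivative when they start with one. This produces the threshold $\beta=2$.

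## 2 Setting

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples on $\mathbb R$, i.i.d. from $F$ and $G$ respectively. Write $X,Y$ for generic copies and $N=\min(n,m)$, where $m$ depends on $n$.

Let $w:\mathbb R\to\mathbb R$ be a bounded Borel weight, and put $W(u)=\int_u^1w(s)ds$. Since $x<G^{-1}(u)$ is equivalent to $G(x)<u$, for continuous $F$ the weighted area is

$$\theta=\int_0^1ODC(u)w(u)du=\int W(G(x))\,dF(x). \tag{2}$$

The partial area over $[a,b]$, with $0\le a<b\le1$, corresponds to

$$w(u)=\mathbf 1\{u>a\}-\mathbf 1\{u>b\}. \tag{3}$$

We replace the first indicator by $1$ if $a=0$, and the second by $0$ if $b=1$. The jumps of $w$ then form the set $E=\{a,b\}\cap(0,1)$, which is empty exactly for the total area.

Outside a countable set, the ROC curve of $(X,Y)$ equals the ODC of $(-Y,-X)$. We therefore state our results for the ODC. This substitution, with $n$ and $m$ exchanged, gives them for the ROC curve.

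The influence functions, up to additive constants, and the asymptotic variance are

$$\varphi(x)=W(G(x)),\qquad \psi(y)=\int_{-\infty}^yw(G)\,dF,\qquad \sigma^2=\frac{\operatorname{Var}\varphi(X)}n+\frac{\operatorname{Var}\psi(Y)}m. \tag{4}$$

## 3 Estimation

Let $\delta=\delta_n$ be a nonrandom finite signed measure of total mass one, and put $H(t)=\delta((-\infty,t])$. We define

$$\widehat F(x)=\frac1n\sum_{i=1}^nH(x-X_i),\qquad \widehat G(x)=\frac1m\sum_{j=1}^mH(x-Y_j),\qquad \widehat\theta=\int W(\widehat G)\,d\widehat F. \tag{5}$$

No quantile is estimated, so $\widehat F$ and $\widehat G$ need not be monotone. The Dirac mass at zero gives the empirical cdfs $F_n,G_m$ and the empirical estimator $\widetilde\theta$. A kernel estimator has $\delta(dt)=h^{-1}K(t/h)dt$.

If $\delta$ is a probability density, (2) shows that $\widehat\theta$ is the area under $\widehat F\circ\widehat G^{-1}$. [Li and Potiron] approximate this area by a Riemann sum of mesh $\Delta$. (They integrate the estimated densities from $0$; we integrate from $-\infty$, so that no mass is lost.) By monotonicity, the Riemann sum for a partial area is within $\Delta$ of $\widehat\theta$. Theorem 1 therefore applies to it whenever $\Delta/\sigma\to0$.

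Put $F_\delta=\mathbb E\widehat F$ and $G_\delta=\mathbb E\widehat G$. We measure the smoothing bias by

$$B=\int W(G_\delta)\,dF_\delta-\theta,\qquad e_\delta=\|F_\delta-F\|_\infty+\|G_\delta-G\|_\infty .$$

We estimate the variance from ranks, in the manner of [DeLong et al., 1988]. Let $\widetilde\varphi,\widetilde\psi$ be given by (4) with $F_n,G_m$ in place of $F,G$. Let $s_X^2,s_Y^2$ be the sample variances of the $\widetilde\varphi(X_i)$ and of the $\widetilde\psi(Y_j)$. We set $\widehat\sigma^2=s_X^2/n+s_Y^2/m$.

## 4 Theory

The first condition defines a signed delta-sequence.

**Condition 1.** (a) We have $\delta(\mathbb R)=1$ and $\kappa=\sup_n|\delta|(\mathbb R)<\infty$.

(b) For each $\eta>0$, we have $|\delta|(\{|t|>\eta\})\to0$.

**Condition 2.** (a) The cdfs $F$ and $G$ are continuous, and $N\to\infty$.

(b) With probability one, $w$ is continuous at $G(X)$.

(c) We have $\liminf N\sigma^2>0$.

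For a partial area, Condition 2 (b) says that the ODC has no jump at the points of $E$. Condition 2 (c) holds if both variances in (4) are positive.

**Theorem 1.** *Under Conditions 1 and 2,*

$$\frac{\widehat\theta-\theta-B}{\sigma}\xrightarrow{\mathcal D}\mathcal N(0,1)\qquad\text{and}\qquad\frac{\widehat\sigma}{\sigma}\xrightarrow{\mathbb P}1 .$$

*Consequently, $(\widehat\theta-\theta)/\widehat\sigma\xrightarrow{\mathcal D}\mathcal N(0,1)$ if and only if $B/\sigma\to0$. Moreover, $|B|\le\kappa\|w\|_\infty e_\delta$.*

The variance $\sigma^2$ is the classical one for the empirical estimator. It differs from Equation (19) of [Li and Potiron]. For $F=G$, $n=m$ and $[a,b]=[1/4,3/4]$, we have $n\sigma^2=1/12$, whereas that equation gives $11/32$. Their Lemma 6 uses the covariance $F(s)(1-F(s))$ in place of $F(s)(1-F(t))$ for $s<t$, and their Equation (109) has an extra term. Their grid condition $\sqrt n/\Delta\to0$ should also read $\sqrt n\Delta\to0$.

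The second-order results need smoothness. For $\beta\ge1$, let $\ell$ be the largest integer strictly below $\beta$. The space $C^\beta$ consists of bounded functions with $\ell$ bounded derivatives, the last being Hölder of exponent $\beta-\ell$. The space $\mathcal A_\gamma$ consists of functions real on $\mathbb R$ and bounded and analytic on $|\operatorname{Im}z|<\gamma$, with the supremum norm on that strip.

**Condition 3.** (a) The weight is (3), and $n/m\to\lambda\in(0,\infty)$.

(b) The space $\mathbb B$ is $C^\beta$ with $\beta\ge1$, or $\mathcal A_\gamma$ with $\gamma>0$. The probability densities $f_0,g_0\in\mathbb B$ have integrable derivatives. If $\mathbb B=C^2$, they also belong to $C^{\beta'}$ for some $\beta'>2$.

(c) Both $f_0$ and $g_0$ are positive at $G_0^{-1}(c)$ for each $c\in E$, where $G_0$ is the cdf of $g_0$.

Normal densities satisfy (b) and (c) for every $\mathbb B$. Put $\|u\|_*=\|u\|_{\mathbb B}+\|u\|_1+\|u'\|_1$. Our parameter set is

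$$\Theta=\{(f,g)\text{ probability densities}:\ \|f-f_0\|_*\le\varepsilon,\ \|g-g_0\|_*\le\varepsilon\},$$

where $\varepsilon>0$ is fixed and sufficiently small. For $(f,g)\in\Theta$, let $q_c=G^{-1}(c)$ for $c\in E$, and let $q_0=-\infty$, $q_1=\infty$. We put $J=(q_a,q_b)$ and

$$\Lambda=\sum_{c\in E}f(q_c)g(q_c)\Big\{\frac{g(q_c)}n+\frac{f(q_c)}m\Big\}. \tag{6}$$

If $E\ne\emptyset$, then $\Lambda\asymp1/n$ uniformly on $\Theta$. For the ROC curve, (6) is evaluated at $F^{-1}(1-c)$ in place of $q_c$.

A kernel $K$ has *order four* if $\int K=1$, $\int t^jK(t)dt=0$ for $j=1,2,3$, and $\int t^4|K(t)|dt<\infty$. Writing $K^*$ for its Fourier transform, we put

$$c_K=\frac1\pi\int_0^\infty\frac{1-|K^*(\omega)|^2}{\omega^4}d\omega,\qquad d_K=\frac1\pi\int_0^\infty\frac{|1-K^*(\omega)|^2}{\omega^4}d\omega .$$

A kernel is *flat-top* if $K^*$ is smooth, even, compactly supported, takes values in $[0,1]$ and equals one on $[-1,1]$. All its moments of positive order then vanish, and $c_K>0$.

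The next theorem refines the CLT to second order.

**Theorem 2.** *Assume Condition 3. The following hold uniformly on $\Theta$.*

*(a) We have $\operatorname{MSE}(\widetilde\theta)=\sigma^2+O(n^{-2})$.*

*(b) If $\mathbb B\subset C^2$, the kernel $K$ has order four and $h\to0$, then*

$$\operatorname{MSE}(\widehat\theta)=\sigma^2-c_K\Lambda h^3+B^2+O\Big(\frac{e_\delta+h^4}n+\frac1{n^2}\Big). \tag{7}$$

*(c) Let $\mathbb B\subset C^2$ and $h\to0$. If $K$ is a probability density with mean zero, variance $\mu_2$ and finite third absolute moment, then*

$$B=\frac{\mu_2h^2}2\int_J(f'g-fg')+O(h^3),\qquad \operatorname{MSE}(\widehat\theta)=\sigma^2+B^2+O\Big(\frac{h^2}n+\frac1{n^2}\Big).$$

The integral in (c) is nonzero if, for example, $g>0$ on $J$ and $f/g$ is monotone and nonconstant there. At such a pair, a positive kernel gains at most $-C^{-1}h^4+Ch^2/n+Cn^{-2}\le C'n^{-2}$, for every sequence $h\to0$. Allowing signed kernels is therefore essential to what follows.

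The largest gain that can be guaranteed on $\Theta$ is

$$\Gamma_n=\sup_T\ \inf_{(f,g)\in\Theta}\{\operatorname{MSE}(\widetilde\theta)-\operatorname{MSE}(T)\}.$$

The supremum is over all estimators, including those that use knowledge of $\Theta$. Taking $T=\widetilde\theta$ shows that $\Gamma_n\ge0$.

**Theorem 3.** *Assume Condition 3 and fix a flat-top kernel $K$. For every sufficiently small $\varepsilon>0$, the following hold.*

*(a) If $E=\emptyset$, or if $\mathbb B=C^\beta$ with $1\le\beta<2$, then $\Gamma_n=O(n^{-2})$.*

*(b) If $E\neq\emptyset$ and $\mathbb B=C^\beta$ with $\beta\ge2$, then*

$$\Gamma_n\asymp n^{-1-3/(2\beta+1)} .$$

*The estimator $\widehat\theta$ with kernel $K$ and $h=h_0n^{-1/(2\beta+1)}$ attains this order for every sufficiently small $h_0>0$.*

*(c) If $E\ne\emptyset$ and $\mathbb B=\mathcal A_\gamma$, then*

$$\lim_{n\to\infty}(\log n)^3\,\sup_T\ \inf_{(f,g)\in\Theta}\frac{\operatorname{MSE}(\widetilde\theta)-\operatorname{MSE}(T)}{\Lambda}=\frac{8\gamma^3}{3\pi}.$$

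*For any $\eta>0$, take a flat-top kernel whose Fourier transform is supported in $[-1-\eta,1+\eta]$, and $h=2\gamma/\{(1+\eta)\log n\}$. Then $\widehat\theta$ attains at least the fraction $(1+\eta)^{-6}$ of this limit.*

The estimators in (b) and (c) have $B=o(n^{-1/2})$ by Lemma 4 below. They therefore also satisfy the feasible CLT of Theorem 1.

## 5 Discussion

The total area has influence functions $1-G$ and $F$, which are smoother than the densities. Cutting the area at an interior point creates kinks, and (6) shows that the leading gain depends only on the densities at those kinks.

Theorems 2 and 3 concern unweighted areas, densities smooth on the whole line, and nonrandom bandwidths. We do not treat adaptation to unknown smoothness. In the Hölder case we obtain the order of the gain but not its constant. The results are asymptotic, and we report no numerical study.

## 6 Conclusion

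The smoothed partial area satisfies a feasible CLT without density assumptions, provided that Conditions 1 and 2 hold and its scalar bias is negligible. Within the classes of Condition 3, an estimator can uniformly save an unbounded number of observations exactly when the window has an interior endpoint and the smoothness is at least two. Flat-top smoothing then attains the best possible order.

## References

[Beare and Kaji, 2026] Beare, B. K. and Kaji, T. (2026). Convergence in distribution of the P-P process in $L^1[0,1]$. arXiv:2601.18390.

[Berg and Politis, 2009] Berg, A. and Politis, D. N. (2009). CDF and survival function estimation with infinite-order kernels. arXiv:0903.3014.

[Chen, 2008] Chen, S. X. (2008). Nonparametric estimation of expected shortfall. *Journal of Financial Econometrics*, 6:87–107.

[DeLong et al., 1988] DeLong, E. R., DeLong, D. M., and Clarke-Pearson, D. L. (1988). Comparing the areas under two or more correlated receiver operating characteristic curves: a nonparametric approach. *Biometrics*, 44:837–845.

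[Gill and Levit, 1995] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

[Giné and Nickl, 2008] Giné, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. *Probability Theory and Related Fields*, 141:333–387.

[Girling, 2000] Girling, A. J. (2000). Rank statistics expressible as integrals under P–P-plots and receiver operating characteristic curves. *Journal of the Royal Statistical Society B*, 62:367–382.

[Golubev and Levit, 1996a] Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. *Mathematical Methods of Statistics*, 5:1–31.

[Golubev and Levit, 1996b] Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Mathematical Methods of Statistics*, 5:357–368.

[Hodges and Lehmann, 1970] Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Annals of Mathematical Statistics*, 41:783–801.

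[Hsieh and Turnbull, 1996] Hsieh, F. and Turnbull, B. W. (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. *Annals of Statistics*, 24:25–40.

[Levit, 1980] Levit, B. Y. (1980). On the second order asymptotically minimax estimates. *Teoriya Veroyatnostei i ee Primeneniya*, 25:561–576.

[Li and Potiron] Li, C. Y. and Potiron, Y. Nonparametric local estimation of the partial area under the receiver operating characteristic curve. Working paper.

[Lloyd, 1998] Lloyd, C. J. (1998). Using smoothed receiver operating characteristic curves to summarize and compare diagnostic systems. *Journal of the American Statistical Association*, 93:1356–1364.

[Lloyd and Yong, 1999] Lloyd, C. J. and Yong, Z. (1999). Kernel estimators of the ROC curve are better than empirical. *Statistics & Probability Letters*, 44:221–228.

[Petrov, 1995] Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

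[Reiss, 1981] Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. *Scandinavian Journal of Statistics*, 8:116–119.

[van der Laan and Gruber, 2016] van der Laan, M. and Gruber, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *International Journal of Biostatistics*, 12:351–378.

[Wechsung and Konietschke, 2023] Wechsung, M. and Konietschke, F. (2023). Simultaneous inference for partial areas under receiver operating curves—with a view towards efficiency. *Journal of Statistical Planning and Inference*, 226:71–85.

[Wieand et al., 1989] Wieand, S., Gail, M. H., James, B. R., and James, K. L. (1989). A family of nonparametric statistics for comparing diagnostic markers with paired or unpaired data. *Biometrika*, 76:585–592.

[Yang et al., 2017] Yang, H., Lu, K., and Zhao, Y. (2017). A nonparametric approach for partial areas under ROC curves and ordinal dominance curves. *Statistica Sinica*, 27:357–371.

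# Supplementary materials

## 7 Proofs

The letter $C$ denotes constants independent of $n$ and $h$. Under Condition 3, they are uniform on $\Theta$. For random variables, $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm.

Put $Su(x)=\int u(x+t)\delta(dt)$, so that $\int u\,d\widehat F=n^{-1}\sum_iSu(X_i)$ and $\int u\,dF_\delta=\mathbb ESu(X)$. Let $\varphi_\delta,\psi_\delta$ be given by (4) with $F_\delta,G_\delta$ in place of $F,G$. The positive measure $\nu=dF*|\delta|$ has mass at most $\kappa$ and dominates $|dF_\delta|$. We write

$$D=\widehat G-G_\delta=\frac1m\sum_j\xi_j,\qquad \xi_j(x)=H(x-Y_j)-G_\delta(x).$$

Since $|H|\le\kappa$, a moment bound and Hoeffding's inequality give

$$\|D(x)\|_4\le Cm^{-1/2},\qquad \mathbb P(|D(x)|\ge s)\le2e^{-ms^2/(2\kappa^2)} . \tag{8}$$

Finally, we put $U=W(\widehat G)-W(G_\delta)$ and

$$\rho(x)=U(x)+w(G_\delta(x))D(x)=-\int_0^{D(x)}\{w(G_\delta(x)+s)-w(G_\delta(x))\}ds .$$

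Our first lemma is an exact decomposition of the estimator.

**Lemma 1.** *Under Conditions 1 and 2 (a), we have $\widehat\theta-\theta-B=L_X+L_Y+R_1+R_2$, where*

$$L_X=\frac1n\sum_i\{S\varphi_\delta(X_i)-\mathbb ES\varphi_\delta(X)\},\qquad L_Y=\frac1m\sum_j\{S\psi_\delta(Y_j)-\mathbb ES\psi_\delta(Y)\},$$

$$R_1=\int U\,d(\widehat F-F_\delta),\qquad R_2=\int\rho\,dF_\delta .$$

*Moreover, $\mathbb E[R_1\mid Y_1,\dots,Y_m]=0$ and $\mathbb ER_1^2\le C/(nm)$.*

*Proof of Lemma 1.* Substituting $W(\widehat G)=\varphi_\delta+U$ in (5) gives the identity with $-\int D\,d\psi_\delta$ in place of $L_Y$. These two terms agree, because Fubini's theorem gives $-\int H(x-y)d\psi_\delta(x)=S\psi_\delta(y)-\psi_\delta(\infty)$.

Given the second sample, $R_1$ is the centered average of the $SU(X_i)$. By the Cauchy–Schwarz inequality and $|U|\le\|w\|_\infty|D|$, we get $\mathbb ER_1^2\le(\kappa/n)\int\mathbb EU^2d\nu\le C/(nm)$. ∎

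*Proof of Theorem 1.* The cdfs are uniformly continuous, so Condition 1 gives $e_\delta\to0$.

We first bound $R_2$. Let $o_r(u)$ be the oscillation of $w$ on $(u-r,u+r)$. Given $r>0$, choose $\eta>0$ such that $|G(x+t)-G(x)|<r/3$ for all $x$ and all $|t|\le\eta$. For such $t$, once $e_\delta<r/3$,

$$|\rho(x+t)|\le|D(x+t)|\,o_r(G(x))+CD(x+t)^2/r .$$

For other $t$ we use $|\rho|\le C|D|$. Minkowski's inequality and (8) yield

$$\sqrt m\,\|R_2\|_2\le C\int o_r(G)\,dF+\frac C{r\sqrt m}+C|\delta|(\{|t|>\eta\}).$$

Letting $n\to\infty$ and then $r\to0$, Condition 2 (b) gives $\|R_2\|_2=o(m^{-1/2})$.

Next, $S\varphi_\delta\to\varphi$ uniformly, since $W$ is Lipschitz. Also,

$$S\psi_\delta(y)=\int\Big[\iint\mathbf 1\{x+t\le y+s\}\,w(G_\delta(x+t))\,\delta(dt)\delta(ds)\Big]dF(x).$$

The bracket is bounded. It tends to $\mathbf 1\{x<y\}w(G(x))$ whenever $x\ne y$ and $w$ is continuous at $G(x)$. Hence $S\psi_\delta\to\psi$ pointwise and boundedly. With Lemma 1, this shows that

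$$\widehat\theta-\theta-B=\int\varphi\,d(F_n-F)+\int\psi\,d(G_m-G)+o_{\mathbb P}(N^{-1/2}).$$

The independent summands are bounded by $C/N$, so Lindeberg's theorem and Condition 2 (c) give the CLT.

The Glivenko–Cantelli theorem gives $\|\widetilde\varphi-\varphi\|_\infty\to0$ in probability. Furthermore,

$$\|\widetilde\psi-\psi\|_\infty\le\int|w(G_m)-w(G)|\,dF_n+\sup_y\Big|\int_{(-\infty,y]}w(G)\,d(F_n-F)\Big| .$$

The first term tends to zero in mean by Condition 2 (b). The second tends to zero by the Glivenko–Cantelli argument, applied to the positive and negative parts of $w$. Thus $s_X^2$ and $s_Y^2$ are consistent, and $\widehat\sigma/\sigma\to1$ in probability by Condition 2 (c).

The equivalence follows from Slutsky's theorem, since $B/\sigma$ is nonrandom. The last bound follows from $B=\int(\varphi_\delta-\varphi)dF_\delta-\int(F_\delta-F)d\varphi$. ∎

From now on we assume Condition 3. For small $\varepsilon$, there is $r_0>0$ such that $f,g\ge r_0$ on $[q_c-r_0,q_c+r_0]$ for every $(f,g)\in\Theta$ and $c\in E$. Under Condition 1, the derivatives $f_\delta,g_\delta$ of $F_\delta,G_\delta$ are uniformly Lipschitz. They converge uniformly to $f,g$, and $e_\delta\to0$, all uniformly on $\Theta$.

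Hence, for large $n$, we have $g_\delta\ge r_0/2$ on the above interval and $|G_\delta-c|\ge r_0^2/2$ outside it. The equation $G_\delta=c$ therefore has a unique root $q_{c,\delta}$, and

$$|q_{c,\delta}-q_c|\le Ce_\delta,\qquad \operatorname{sign}(x-q_{c,\delta})\{G_\delta(x)-c\}\ge C^{-1}\min(|x-q_{c,\delta}|,1). \tag{9}$$

Put $J_\delta=(q_{a,\delta},q_{b,\delta})$, with infinite endpoints as for $J$. Then

$$\varphi_\delta'=-g_\delta\mathbf 1_{J_\delta},\qquad \psi_\delta'=f_\delta\mathbf 1_{J_\delta},\qquad \|\varphi_\delta-\varphi\|_\infty+\|\psi_\delta-\psi\|_\infty\le Ce_\delta . \tag{10}$$

The bound for $\psi_\delta$ uses (9) and $\psi_\delta(y)=F_\delta(\min(y,q_{b,\delta}))-F_\delta(\min(y,q_{a,\delta}))$.

The next lemma shows that the nonlinear terms change the variance by only $O(n^{-2})$. The Cauchy–Schwarz inequality would give $O(n^{-3/2})$, which is too large for our purpose.

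**Lemma 2.** *Under Conditions 1 and 3, uniformly on $\Theta$,*

$$\operatorname{MSE}(\widehat\theta)=\frac{\operatorname{Var}S\varphi_\delta(X)}n+\frac{\operatorname{Var}S\psi_\delta(Y)}m+B^2+O\Big(\frac{|B|}n+\frac1{n^2}\Big).$$

*Proof of Lemma 2.* By (3), $\rho$ is a signed sum over $c\in E$ of

$$\rho_c=(G_\delta+D-c)_+-(G_\delta-c)_+-\mathbf 1\{G_\delta>c\}D .$$

Fix $c$ and write $q=q_{c,\delta}$. Since $|\rho_c|\le|D|\mathbf 1\{|D|\ge|G_\delta-c|\}$, (8) and (9) give

$$\|\rho_c(x)\|_2\le Cm^{-1/2}\exp\{-m\min(|x-q|^2,1)/C\}.$$

The measure $\nu$ has bounded mass and bounded density. Therefore

$$\|R_2\|_2\le\int\|\rho(x)\|_2\,d\nu(x)\le C/n. \tag{11}$$

It follows that $\mathbb E\widehat\theta=\theta+B+O(1/n)$ and $\mathbb E(R_1+R_2)^2=O(n^{-2})$.

Conditioning on the second sample gives $\mathbb E[L_XL_Y]=\mathbb E[L_YR_1]=\mathbb E[L_XR_2]=0$. Since $\mathbb EU=\mathbb E\rho$, it also gives

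$$\mathbb E[L_XR_1]=n^{-1}\operatorname{Cov}\{S\varphi_\delta(X),S(\mathbb E\rho)(X)\}=O(n^{-2})$$

by (11). It remains to prove that $\int\mathbb E[L_Y\rho_c(x)]f_\delta(x)dx=O(n^{-2})$.

Let $\zeta=S\psi_\delta(Y_1)-\mathbb ES\psi_\delta(Y)$, which is bounded. By exchangeability, $\mathbb E[L_Y\rho_c]=\mathbb E[\zeta\rho_c]$. Put $D^-=D-\xi_1/m$. The version of $\rho_c$ computed with $D^-$ is independent of $\zeta$. Subtracting it gives

$$\mathbb E[L_Y\rho_c(x)]=\mathbb E\Big[\zeta\int_0^{\xi_1(x)/m}p(x,s)ds\Big], \tag{12}$$

where $|s|\le2\kappa/m$ and

$$p(x,s)=\mathbb P\{G_\delta(x)+D^-(x)+s>c\}-\mathbf 1\{x>q\}.$$

Let $I=[q-r,q+r]$ for a small fixed $r>0$. Outside $I$, (9) and Hoeffding's inequality give $|p|\le Ce^{-m/C}$.

On $I$, consider $V(x)=\operatorname{Var}\xi_1(x)=\int H(t)^2g(x-t)dt-G_\delta(x)^2$. This function is uniformly Lipschitz, because $\|g'\|_1\le C$. It converges uniformly to $G(1-G)$, because

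$$\mathbb E|H(x-Y)-\mathbf 1\{Y\le x\}|\le\int|G(x-t)-G(x)|\,|\delta|(dt).$$

Thus $V\ge C^{-1}$ on $I$.

We use the nonuniform Berry–Esseen inequality ([Petrov, 1995], Chapter 5). It states that the cdf at $y$ of a standardized sum of $k$ i.i.d. variables differs from the normal cdf $\Phi(y)$ by at most $C_0\tau_3k^{-1/2}(1+|y|)^{-3}$. Here $C_0$ is universal and $\tau_3$ is the standardized third absolute moment. Define

$$y=\frac{m\{G_\delta(x)-c+s\}}{\sqrt{(m-1)V(x)}},\qquad z=\frac{\sqrt m\,g_\delta(q)(x-q)}{\sqrt{V(q)}} .$$

Since $g_\delta$ and $V$ are Lipschitz, $y=z\{1+O(|x-q|+m^{-1})\}+O(m^{-1/2})$. Hence $|y-z|\le Cm^{-1/2}(1+z^2)$. For small $r$ and large $m$, we also have $|y-z|\le|z|/2+1$. The Berry–Esseen inequality and the mean value theorem for $\Phi$ now give

$$p(x,s)=\chi(z)+O\{m^{-1/2}(1+|z|)^{-3}\},\qquad \chi(z)=\Phi(z)-\mathbf 1\{z>0\}.$$

Inserting this in (12), and using $\int_I(1+|z|)^{-3}dx=O(m^{-1/2})$, we obtain

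$$\int\mathbb E[L_Y\rho_c(x)]f_\delta(x)dx=\frac1m\int_I\chi(z)k(x)dx+O(m^{-2}),$$

where $k(x)=f_\delta(x)\int\mathbb E[\zeta\mathbf 1\{Y_1\le x-t\}]\delta(dt)$ is uniformly Lipschitz. Since $\chi$ is odd away from zero, we may replace $k(x)$ by $k(x)-k(q)$. The last integral is then at most $C\int|\chi(z)||x-q|dx=O(1/m)$ in absolute value. ∎

We now compute the effect of smoothing a function with kinks.

**Lemma 3.** *Let $I$ be an interval, possibly unbounded, of length at least $1/L$. Let $u$ be a primitive of $z\mathbf 1_I$, where $\|z\|_{C^1}+\|z\|_1\le L$. Let $\mu$ be a probability density with $\|\mu\|_{C^2}\le L$. Put $Z=\sum_qz(q)^2\mu(q)$, summed over the finite endpoints of $I$. If $S$ corresponds to a kernel $K$ of order four, then*

$$\int\{(Su)^2-S(u^2)\}\mu=-c_KZh^3+O(h^4),\qquad \int(Su-u)^2\mu=d_KZh^3+O(h^4),$$

*with constants depending only on $L$ and $K$.*

*Proof of Lemma 3.* Put $A_0=\int(u')^2\mu$ and $A_1=\int(u')^2\mu'$. Since $\mu'$ is Lipschitz,

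$$\int u'(x+r)^2\mu(x)dx=A_0-rA_1+O(r^2).$$

For $|r|+|r'|<1/L$, we also have

$$\int\{u'(x+r)-u'(x+r')\}^2\mu(x)dx=Z|r-r'|+O(r^2+r'^2).$$

Indeed, each finite endpoint $q$ separates $x+r$ from $x+r'$ on an interval of $x$ of length $|r-r'|$. There the integrand is $z(q)^2\mu(q)+O(|r|+|r'|)$. Elsewhere it is at most $L^2(r-r')^2\mu(x)$. Polarization gives

$$\int u'(x+r)u'(x+r')\mu(x)dx=A_0-\frac{A_1}2(r+r')-\frac Z2|r-r'|+O(r^2+r'^2).$$

This holds for all $r,r'$, since the left side is bounded. We integrate it over $r,r'$ between $hs$ and $ht$ to obtain

$$\begin{aligned}Q(s,t)&:=\int\{u(x+hs)-u(x+ht)\}^2\mu(x)dx\\&=A_0h^2(s-t)^2-\frac{A_1h^3}2(s-t)^2(s+t)-\frac{Zh^3}6|s-t|^3+O\{h^4(s^4+t^4)\}.\end{aligned}$$

The two integrals in the lemma equal $-\frac12\iint Q(s,t)M(ds)M(dt)$. For the first, $M(dt)=K(t)dt$. For the second, $M$ is this measure minus the Dirac mass at zero. In both cases the moments of $M$ of orders one to three vanish, so the two polynomial terms integrate to zero.

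Finally, the identity

$$\frac{|x|^3}{12}=\frac1\pi\int_0^\infty\frac{\cos\omega x-1+\omega^2x^2/2}{\omega^4}d\omega$$

and Fubini's theorem give

$$\frac1{12}\iint|s-t|^3M(ds)M(dt)=\frac1\pi\int_0^\infty\frac{|M^*(\omega)|^2-M(\mathbb R)^2}{\omega^4}d\omega .$$

This equals $-c_K$ in the first case and $d_K$ in the second. ∎

The following lemma bounds the bias. The extra power of $h$ in part (b) comes from the smoothness of the influence functions, as for linear functionals in [Giné and Nickl, 2008].

**Lemma 4.** *Under Conditions 1 and 3, the following hold uniformly on $\Theta$.*

*(a) We have $B=\int_J(F_\delta-F)g-\int_J(G_\delta-G)f_\delta+O(e_\delta^2)$.*

*(b) If $\mathbb B=C^\beta$ and $K$ is flat-top, then $e_\delta\le Ch^{\beta+1}$ and $|B|\le Ch^{\beta+2}$.*

*(c) If $\mathbb B=\mathcal A_\gamma$ and $K$ is flat-top, then $e_\delta+|B|\le C_{\gamma'}e^{-\gamma'/h}$ for each $0<\gamma'<\gamma$.*

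*Proof of Lemma 4.* (a) Integration by parts gives $B=\int_J(F_\delta-F)g+\int(\varphi_\delta-\varphi)f_\delta$. Moreover,

$$|\varphi_\delta-\varphi+\mathbf 1_J(G_\delta-G)|\le e_\delta\sum_{c\in E}\mathbf 1\{|G-c|\le e_\delta\}\quad\text{almost everywhere.}$$

The sets on the right have Lebesgue measure $O(e_\delta)$.

(b) The bound on $e_\delta$ follows from Taylor's formula and the vanishing moments of $K$. The same argument applies to a primitive of $F$, which has one more derivative. It shows that $F_\delta-F$ has a primitive bounded by $Ch^{\beta+2}$, and likewise for $G_\delta-G$. The functions $g\mathbf 1_J$ and $f_\delta\mathbf 1_J$ have uniformly bounded variation and vanish at infinity. Integrating by parts in (a) gives the bound on $B$.

(c) The cdf $F$ extends analytically to the strip, where it is bounded by $1+\gamma\|f\|_{\mathbb B}$. Its real part is even in $\operatorname{Im}z$. The Poisson formula for a strip therefore gives $F=P*\operatorname{Re}F(\cdot+i\gamma')$, where $P^*(\omega)=1/\cosh(\gamma'\omega)$. Hence $\|F_\delta-F\|_\infty\le C\|P*\delta-P\|_1$.

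The Fourier transform $k(\omega)=\{K^*(h\omega)-1\}/\cosh(\gamma'\omega)$ of $P*\delta-P$ vanishes for $|\omega|\le1/h$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|P*\delta-P\|_1\le C(\|k\|_{L^2}+\|k'\|_{L^2})\le Ce^{-\gamma'/h}.$$

The same argument applies to $G$, and $|B|\le\kappa e_\delta$. ∎

*Proof of Theorem 2.* Part (a) is Lemma 2 for the Dirac mass.

For the other parts, we write

$$\operatorname{Var}S\varphi_\delta(X)=\int\varphi_\delta^2dF_\delta-\Big(\int\varphi_\delta dF_\delta\Big)^2+\int\{(S\varphi_\delta)^2-S(\varphi_\delta^2)\}f . \tag{13}$$

For $j=1,2$, (10) gives

$$\int\varphi_\delta^jdF_\delta-\int\varphi^jdF=\int(\varphi_\delta^j-\varphi^j)dF_\delta-\int(F_\delta-F)d(\varphi^j)=O(e_\delta).$$

Thus the first two terms on the right of (13) equal $\operatorname{Var}\varphi(X)+O(e_\delta)$. The same argument applies to $\psi_\delta$ and $G$.

For (b), apply Lemma 3 on $J_\delta$, first with $(z,\mu)=(-g_\delta,f)$ and then with $(z,\mu)=(f_\delta,g)$. By (9), the values of $Z$ are

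$$\sum_{c\in E}g(q_c)^2f(q_c)+O(h)\qquad\text{and}\qquad\sum_{c\in E}f(q_c)^2g(q_c)+O(h).$$

Lemma 2 and $|B|\le\kappa e_\delta$ then yield (7).

For (c), the last term of (13) and its analogue for $\psi_\delta$ are $O(h^2)$, because $\varphi_\delta$ and $\psi_\delta$ are Lipschitz. Taylor's formula gives $F_\delta-F=\mu_2h^2f'/2+O(h^3)$ uniformly, and similarly for $G$. Also $\|f_\delta-f\|_\infty=O(h^2)$. Lemmas 2 and 4 (a) give the two claims. ∎

We turn to arbitrary estimators. Let $C_b$ be the space of bounded continuous functions on $\mathbb R$. For $u,v\in C_b$, define

$$f^u=\frac{f_0e^u}{\int f_0e^u},\qquad g^v=\frac{g_0e^v}{\int g_0e^v}.$$

Let $S$ be the identity or the smoothing operator of a fixed flat-top kernel. We consider the system

$$\dot u_t=S\varphi_t,\qquad \dot v_t=\frac nmS\psi_t,\qquad u_0=v_0=0, \tag{14}$$

where $\varphi_t,\psi_t$ are the functions (4) for $(f_t,g_t)=(f^{u_t},g^{v_t})$. A subscript $t$ indicates computation under this pair.

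**Lemma 5.** *There are $\tau_0,\varepsilon_1>0$, independent of $n$ and $h$, with the following properties.*

*(a) System (14) has a unique continuously differentiable solution in $C_b^2$ for $|t|\le\tau_0$. The supremum norms and Lipschitz constants of $\varphi_t,\psi_t$ are at most $C$.*

*(b) Suppose that $\tau\le\tau_0$ and $\|u_t\|_{\mathbb B}+\|v_t\|_{\mathbb B}\le\varepsilon_1$ for $|t|\le\tau$. Then $(f_t,g_t)\in\Theta$ for $|t|\le\tau$. With $\varpi(t)=\tau^{-1}\cos^2\{\pi t/(2\tau)\}$ on $[-\tau,\tau]$, every estimator $T$ satisfies*

$$\int\{\operatorname{MSE}_t(\widetilde\theta)-\operatorname{MSE}_t(T)\}\varpi(t)dt\le\int M_t\,\varpi(t)dt+\frac C{n^2\tau^2}, \tag{15}$$

*where*

$$M_t=\frac{\operatorname{Var}_t\{(\varphi_t-S\varphi_t)(X)\}}n+\frac{\operatorname{Var}_t\{(\psi_t-S\psi_t)(Y)\}}m .$$

*Proof of Lemma 5.* (a) On a small ball of $C_b^2$, the densities $f^u,g^v$ are within constant factors of $f_0,g_0$. The cdfs are Lipschitz functions of $(u,v)$ in supremum norm. So are the quantiles $q_c$, by Condition 3 (c). Since $\varphi=W(G)$ and $\psi(y)=F(\min(y,q_b))-F(\min(y,q_a))$, the right side of (14) is bounded and Lipschitz on this ball, uniformly in $n$ and $h$. The Picard–Lindelöf theorem gives the solution. The bounds follow from $\varphi_t'=-g_t\mathbf 1_{J_t}$ and $\psi_t'=f_t\mathbf 1_{J_t}$.

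(b) The space $\mathbb B$ is a Banach algebra up to an equivalent norm, and its norm controls the Lipschitz constant. Hence $\|f^u-f_0\|_*\le C\|u\|_{\mathbb B}$ when $\|u\|_{\mathbb B}\le1$, and likewise for $g^v$. This gives membership in $\Theta$ for small $\varepsilon_1$.

The scores of $f_t$ and $g_t$ are the centered versions of $\dot u_t$ and $\dot v_t$, which are bounded. The Fisher information of the two samples is therefore

$$\mathcal I_t=n^2\Big\{\frac{\operatorname{Var}_tS\varphi_t(X)}n+\frac{\operatorname{Var}_tS\psi_t(Y)}m\Big\}.$$

The map $t\mapsto\theta_t$ is Lipschitz. Its integrand in (2) is differentiable in $t$ except at the points $x=q_c(t)$. Dominated convergence and integration by parts give

$$\dot\theta_t=\int\varphi_t\dot f_t+\int\psi_t\dot g_t=n\Big\{\frac{\operatorname{Cov}_t(\varphi_t(X),S\varphi_t(X))}n+\frac{\operatorname{Cov}_t(\psi_t(Y),S\psi_t(Y))}m\Big\}.$$

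We use the van Trees inequality ([Gill and Levit, 1995]). It applies when the likelihood, the target and the prior are absolutely continuous in $t$, the score has mean zero, and the prior vanishes at its endpoints. It states that

$$\int\operatorname{MSE}_t(T)\varpi\ge\frac{(\int\dot\theta_t\varpi)^2}{\int\mathcal I_t\varpi+\int\dot\varpi^2/\varpi}.$$

Here $\int\dot\varpi^2/\varpi=\pi^2/\tau^2$. Since $x^2/y\ge2x/n-y/n^2$ for $y>0$, the right side is at least

$$\int\Big(\frac{2\dot\theta_t}n-\frac{\mathcal I_t}{n^2}\Big)\varpi-\frac{\pi^2}{n^2\tau^2}=\int(\sigma_t^2-M_t)\varpi-\frac{\pi^2}{n^2\tau^2}.$$

Theorem 2 (a) and $\tau\le\tau_0$ give (15). ∎

*Proof of Theorem 3.* **Part (a).** Take $S$ to be the identity, so that $M_t=0$. By (15), it suffices to verify the hypothesis of Lemma 5 (b) for some $\tau>0$ independent of $n$.

If $E=\emptyset$, then $\varphi_t=1-G_t$ and $\psi_t=F_t$. The primitive vanishing at $-\infty$ of an integrable $k\in\mathbb B$ has $\mathbb B$-norm at most $C(\|k\|_{\mathbb B}+\|k\|_1)$. Thus the right side of (14) is bounded and Lipschitz on the unit ball of $\mathbb B^2$. Solving (14) in that space and using uniqueness, we get $\|u_t\|_{\mathbb B}+\|v_t\|_{\mathbb B}\le C|t|$ for small $|t|$, as required.

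Now let $E\ne\emptyset$ and $1\le\beta<2$. By Lemma 5 (a), the supremum norms and Lipschitz constants of $u_t,v_t$ are at most $C|t|$. This settles $\beta=1$. It also shows that $f_t,g_t$ are uniformly Lipschitz.

Let $Y,Y'$ be independent with density $g_t$. Differentiating $G_t(q_c(t))=c$ gives

$$\dot q_c(t)=\frac{n}{m\,g_t(q_c(t))}\,\mathbb E_t\big[\{\psi_t(Y')-\psi_t(Y)\}\mathbf 1\{Y\le q_c(t)<Y'\}\big]\ge C^{-1}. \tag{16}$$

Indeed, $\psi_t$ is nondecreasing, its slope is bounded below on one side of $q_c(t)$, and $g_t$ is bounded below on both sides. From (14),

$$u_t'(x)=-\int_0^tg_s(x)\mathbf 1\{x\in J_s\}ds,\qquad v_t'(x)=\frac nm\int_0^tf_s(x)\mathbf 1\{x\in J_s\}ds .$$

By (16), each $q_c(s)$ lies between $x$ and $y$ only for a set of $s$ of measure at most $C|x-y|$. Hence

$$|u_t'(x)-u_t'(y)|\le C\min(|x-y|,|t|)\le C|t|^{2-\beta}|x-y|^{\beta-1},$$

and the same holds for $v_t'$. Thus $\|u_t\|_{C^\beta}+\|v_t\|_{C^\beta}\le C|t|^{2-\beta}$. Since $\beta<2$, a small fixed $\tau$ suffices.

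**Part (b).** Let $h=h_0n^{-1/(2\beta+1)}$. Lemma 4 (b) gives $B^2\le Ch_0^{2\beta+1}h^3/n$, and we have $n^{-2}=o(h^3/n)$.

If $\beta>2$, then $e_\delta=o(h^3)$. If $\beta=2$, we apply Taylor's formula separately to $(f_0,g_0)$ and to $(f-f_0,g-g_0)$. This gives $e_\delta\le C\varepsilon h^3+O(h^{\beta'+1})$. None of these constants, nor that in (7), grows when $\varepsilon$ decreases. In both cases Theorem 2 gives, uniformly on $\Theta$,

$$\operatorname{MSE}(\widetilde\theta)-\operatorname{MSE}(\widehat\theta)\ge\frac{h^3}n\big\{c_Kn\Lambda-Ch_0^{2\beta+1}-C\varepsilon-o(1)\big\}.$$

For small $\varepsilon$ and $h_0$, the expression in braces is bounded below by a positive constant.

For the converse, use the smoothing operator with $h=n^{-1/(2\beta+1)}$ in (14). If $k$ is Lipschitz, then $\|(Sk)^{(j)}\|_\infty\le C_jh^{1-j}\|k\|_{C^1}$ for $j\ge1$. Interpolating between $j=\ell$ and $j=\ell+1$ gives $\|Sk\|_{C^\beta}\le Ch^{1-\beta}\|k\|_{C^1}$. Since $u_t=S\int_0^t\varphi_sds$, and similarly for $v_t$, Lemma 5 (b) applies with $\tau=C^{-1}h^{\beta-1}$.

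The second formula of Lemma 3 gives

$$M_t\le d_K\Lambda_th^3+Ch^4/n. \tag{17}$$

By (15), we conclude that

$$\Gamma_n\le Ch^3/n+Cn^{-2}h^{2-2\beta}\le Cn^{-1-3/(2\beta+1)} .$$

**Part (c).** Fix $\eta>0$ and a flat-top kernel with $K^*$ supported in $[-1-\eta,1+\eta]$. Then

$$c_K\ge\frac1{3\pi(1+\eta)^3},\qquad d_K\le\frac1{3\pi}.$$

First take $h=2\gamma/\{(1+\eta)\log n\}$. Lemma 4 (c), with $\gamma'=\gamma(1+\eta/2)/(1+\eta)$, gives $e_\delta+|B|\le Cn^{-1/2-\eta/4}$. By Theorem 2, uniformly on $\Theta$,

$$\frac{\operatorname{MSE}(\widetilde\theta)-\operatorname{MSE}(\widehat\theta)}\Lambda=\{c_K+o(1)\}h^3\ge\frac{8\gamma^3+o(1)}{3\pi(1+\eta)^6(\log n)^3}. \tag{18}$$

For the converse, take $h=2\gamma(1+2\eta)/\log n$ in (14). Two integrations by parts in the Fourier inversion formula give

$$|K(x+iy)|\le C\,\frac{(1+y^2)e^{(1+\eta)|y|}}{1+x^2}.$$

Hence $\|Sk\|_{\mathcal A_\gamma}\le Ch^{-2}e^{(1+\eta)\gamma/h}\|k\|_\infty$ for bounded $k$. Lemma 5 (b) therefore applies with $\tau=C^{-1}h^2e^{-(1+\eta)\gamma/h}$, for which

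$$(n\tau)^{-2}=Ch^{-4}n^{-1-\eta/(1+2\eta)}=o(h^3/n).$$

Suppose that $\operatorname{MSE}(\widetilde\theta)-\operatorname{MSE}(T)\ge x\Lambda$ on $\Theta$. By (15) and (17),

$$x\int\Lambda_t\varpi\le d_Kh^3\int\Lambda_t\varpi+o(h^3/n),$$

where the remainder does not depend on $T$. Since $\Lambda_t\asymp1/n$, we obtain

$$x\le\frac{8\gamma^3(1+2\eta)^3+o(1)}{3\pi(\log n)^3}.$$

Letting $\eta\to0$ here and in (18) proves the limit. ∎
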